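# Cardinality Constrained Matchings: A Complete Description and the Size of the Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a graph and a sequence $c$ of admissible cardinalities, the cardinality constrained matching polytope is the convex hull of the matchings whose size occurs in $c$. Stephan found a class of facets for complete graphs and asked whether his inequalities, together with those of Edmonds, describe this polytope. We give a complete linear description, not claimed to be irredundant, for every graph and every $c$. Each new inequality arises from two laminar families by solving a sparse linear system. For complete graphs and positive cardinalities, Stephan's system turns out to be complete only if $c$ has no gap. If $a\ge1$ and $b\ge a+2$ are consecutive members of $c$, then for complete graphs the facets that cut off the sizes between $a$ and $b$ have largest coefficient $2^{\Theta(b)}$, and there are $2^{\Theta(b\log b)}$ of them up to symmetry. Exponential coefficients already occur for bipartite graphs with one additional edge.

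## 1 Introduction, Basics, and Results

Given a simple graph $G=(V,E)$ and a set $F\subseteq E$, we denote by $\nu(F)$ the largest size of a matching in $F$ and by $\chi^F$ the incidence vector of $F$. We write $x(F):=\sum_{e\in F}x_e$. A *cardinality sequence* is a sequence $c=(c_1,\dots,c_m)$ of integers with $0\le c_1<\dots<c_m\le\nu(E)$. A matching is *feasible* if its size occurs in $c$, and

$$P^c(G):=\operatorname{conv}\{\chi^M: M\text{ is a feasible matching}\}$$

is the *cardinality constrained matching polytope*. A pair $(a,b)=(c_p,c_{p+1})$ with $b\ge a+2$ is called a *gap* of $c$. A valid inequality *belongs to* this gap if it is violated by a matching of size strictly between $a$ and $b$. A feasible matching is *tight* if it satisfies the inequality at equality.

By an *odd set* we mean a set $U\subseteq V$ of odd size at least $3$, and we put $\rho(U):=(|U|-1)/2$. A family of sets is *laminar* if any two members are disjoint or nested. We rely on the following result of Edmonds [4], see also Cunningham and Marsh [3].

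**Theorem 1.1** ([4]). *The convex hull of all matchings is determined by*

$$x\ge0,\qquad x(\delta(v))\le1\quad(v\in V),\qquad x(E(U))\le\rho(U)\quad(U\text{ an odd set}).\tag{1}$$

*For every $w\in\mathbb R^E$, the dual of the program $\max\{wx: x\text{ satisfies }(1)\}$ has an optimal solution whose odd sets of positive weight form a laminar family.* □

Besides (1), every point of $P^c(G)$ satisfies the *cardinality bounds*

$$c_1\le x(E)\le c_m.\tag{2}$$

To exclude the sizes inside a gap $(a,b)$, Stephan [10] adapted the cardinality forcing inequalities (see Grötschel [6]) in two ways. The *rank induced* inequalities are

$$(b-r)\,x(F)-(r-a)\,x(E\setminus F)\le a(b-r),\qquad a<r=\nu(F)<b,\tag{3}$$

and for node sets $W$ with $2a<|W|<2b$ one has

$$(2b-|W|)\sum_{v\in W}x(\delta(v))-(|W|-2a)\sum_{v\notin W}x(\delta(v))\le2a(2b-|W|).\tag{4}$$

His Theorem 3.2 states that (3) defines a facet of $P^c(K_n)$ if $c_1\ge1$, $c_m\le\lfloor n/2\rfloor-1$, and $F$ is a union of node disjoint odd cliques. In Section 4 of [10] he asks whether these facets, together with (1), (2), and (4), give a complete description.

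For matroids, rank induced inequalities suffice, see Maurras and Stephan [8]. Fujishige and Maßberg [5] compared the dual programs for different cardinalities and obtained a complete description for *bipartite* matchings. We know of no earlier description for general graphs. Large coefficients have been observed in related polyhedra. Cunningham and Green-Krótki [2] showed that they are unbounded for the dominant of the perfect matching polytope. Nägele, Nöbel, and Zenklusen [9] proved a linear lower bound for the odd-red bipartite perfect matching polytope by transferring facets from the odd cycle dominant.

In this paper we extend Stephan's theorem from one class of facets to a system that contains all of them. Section 2 gives a complete description of $P^c(G)$ for every $G$ and $c$ (Theorem 2.2) and bounds its size. Section 3 treats gaps with $a\ge1$. There we prove a facet criterion that contains Stephan's theorem (Theorems 3.2 and 3.3), answer his question (Corollary 3.4), and construct facets from arbitrary addition chains (Theorem 3.5). For complete graphs, these facets show that the bounds of Section 2 are sharp up to constant factors in the exponents (Theorem 3.6). Section 4 lists what remains open.

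## 2 Polyhedral Investigation of General Graphs

### 2.1 Frame Inequalities

Let $\mathcal K$ and $\mathcal L$ be laminar families of odd sets, and let $S\subseteq V$. Members of $\mathcal K$ may cross members of $\mathcal L$. Consider weights $t\in\mathbb R$, $q\in\mathbb R^{\mathcal K}$, $y\in\mathbb R^S$, $z\in\mathbb R^{\mathcal L}$, and set $y_v:=0$ for $v\notin S$. For $e=uv\in E$ define

$$\alpha_e:=t+\sum_{U\in\mathcal K:\,e\subseteq U}q_U,\qquad \beta_e:=y_u+y_v+\sum_{U\in\mathcal L:\,e\subseteq U}z_U,\qquad g_e:=\min\{\alpha_e,\beta_e\}.$$

Moreover, let

$$\kappa:=\sum_{U\in\mathcal K}\rho(U)q_U,\qquad \sigma:=y(S)+\sum_{U\in\mathcal L}\rho(U)z_U.$$

If the weights are nonnegative, then every $x$ satisfying (1) satisfies

$$gx\le\kappa+t\,x(E)\qquad\text{and}\qquad gx\le\sigma.\tag{5}$$

A *frame* is a quadruple $(\mathcal K,S,\mathcal L,B)$ with $B\subseteq E$ and $|B|=|\mathcal K|+|S|+|\mathcal L|$ such that, for $t=1$, the square system

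$$\alpha_e=\beta_e\qquad(e\in B)$$

has a unique solution $(q,y,z)$, and this solution is positive. Thus a frame determines $g$, $\kappa$, and $r:=\sigma-\kappa$.

For a laminar family $\mathcal L$, let $\rho(\mathcal L)$ be the sum of $\rho(U)$ over its maximal members. A frame *fits* the gap $(a,b)$ if

$$a<r<b,\qquad\rho(\mathcal K)\le a,\qquad\rho(\mathcal L)\le b,\qquad|S|\le2b.$$

The associated *frame inequality* is

$$(b-a)\,gx-(r-a)\,x(E)\le(b-a)\kappa+a(b-r).\tag{6}$$

It is valid for $P^c(G)$. Indeed, (5) gives $g(M)-\kappa\le\min\{|M|,r\}$ for every matching $M$. The affine function $j\mapsto a+(r-a)(j-a)/(b-a)$ has slope in $(0,1)$ and passes through $(a,a)$ and $(b,r)$. Hence it is at least $j$ for $j\le a$ and at least $r$ for $j\ge b$. So (6) holds for every matching whose size is not strictly between $a$ and $b$.

Stephan's facets are the case where $\mathcal K=S=\emptyset$, the members of $\mathcal L$ are disjoint, and $B$ contains one edge inside each of them. For $G=K_n$ and $|W|\ge3$, inequality (4) arises from $\mathcal K=\mathcal L=\emptyset$, $S=W$, and $y\equiv\frac12$.

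### 2.2 Completeness

For $w\in\mathbb R^E$ and $0\le j\le\nu(E)$, let $f(j)$ be the maximum weight of a matching of size $j$. A matching attaining $f(j)$ is called *optimal*. Part (i) of the next lemma is well known.

**Lemma 2.1.** *(i) The function $f$ is concave.*

*(ii) Let $a<b\le\nu(E)$. If some optimal matching of size $b$ misses the node $v$, then so does some optimal matching of size $a$.*

*Proof.* (i) Let $M,M'$ be optimal of sizes $j-1$ and $j+1$. Some component $Q$ of $M\triangle M'$ has one more edge in $M'$ than in $M$. Then $M\triangle Q$ and $M'\triangle Q$ have size $j$ and total weight $f(j-1)+f(j+1)$.

(ii) Let $M,M'$ be optimal of sizes $a,b$, where $M$ covers $v$ and $M'$ does not. The component $Q$ of $M\triangle M'$ at $v$ is a path starting with an edge of $M$. If $Q$ has one more edge in $M$ than in $M'$, add to $Q$ a component with the opposite surplus, which exists since $b>a$. Now $M\triangle Q$ and $M'\triangle Q$ have sizes $a,b$ and total weight $f(a)+f(b)$. Hence both are optimal, and the first one misses $v$. □

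The next proof may be read as a projection of Balas' disjunctive formulation [1], an approach suggested in [10]. As in [5], it compares optimal dual solutions for two cardinalities.

**Theorem 2.2.** *For every graph $G$ and every cardinality sequence $c$, the polytope $P^c(G)$ is determined by (1), (2), and the inequalities (6) for all gaps of $c$ and all frames that fit them.*

*Proof.* Let $x\notin P^c(G)$ satisfy (1) and (2). We construct a violated frame inequality.

*Step 1: A separating vector.* Write $x(E)=\lambda a+(1-\lambda)b$, where $\lambda\in[0,1]$ and $a\le b$ are equal or consecutive members of $c$. Since $x\notin\lambda P^{(a)}(G)+(1-\lambda)P^{(b)}(G)$, there is $w\in\mathbb R^E$ with

$$wx>\lambda f(a)+(1-\lambda)f(b).\tag{7}$$

The point $x$ is a convex combination of matchings. By Lemma 2.1(i), $wx$ is therefore at most the value at $x(E)$ of the piecewise linear interpolation of $f$. Consequently, $(a,b)$ is a gap and $0<\lambda<1$.

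*Step 2: We may assume that every node is missed by an optimal matching of size $a$.* For $\pi\in\mathbb R^V_+$ put $w^\pi_{uv}:=w_{uv}-\pi_u-\pi_v$, and let $f^\pi$ be the corresponding function. The set

$$\Pi:=\{\pi\in\mathbb R_+^V: f^\pi(j)=f(j)-\pi(V)\text{ for }j=a,b\}$$

is closed and contains $0$. It is also bounded. To see this, note that each node $v$ is missed by some matching $M$ of size $a$, since $a<\nu(E)$. For $\pi\in\Pi$ we get $f(a)-\pi(V)\ge w^\pi(M)\ge w(M)-\pi(V)+\pi_v$, which bounds $\pi_v$.

Choose $\pi\in\Pi$ with $\pi(V)$ maximum. By (1), $w^\pi x\ge wx-\pi(V)$, so (7) holds for $w^\pi$ as well. Suppose that a node $v$ is covered by all $w^\pi$-optimal matchings of size $a$. By Lemma 2.1(ii) the same is true for size $b$. Then $\pi_v$ can be increased slightly without leaving $\Pi$, a contradiction. We replace $w$ by $w^\pi$.

*Step 3: Two dual solutions.* Let $\mu:=f(a+1)-f(a)$ and $\mu':=f(b)-f(b-1)$. By concavity, $t:=\mu-\mu'\ge0$. Also, the optimal matchings of size $a$ have maximum weight among all matchings with respect to $w-\mu\mathbf 1$, and those of size $b$ with respect to $w-\mu'\mathbf1$.

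Apply Theorem 1.1 to both weight vectors. In the first dual solution all node weights vanish, by Step 2 and complementary slackness. Denote its positive weights by $q_U$, $U\in\mathcal K$. Denote the positive weights of the second one by $y_v$, $v\in S$, and $z_U$, $U\in\mathcal L$.

An optimal matching of size $a$ has $\rho(U)$ edges in each $U\in\mathcal K$. One of size $b$ covers $S$ and has $\rho(U)$ edges in each $U\in\mathcal L$. Hence $\rho(\mathcal K)\le a$, $\rho(\mathcal L)\le b$, and $|S|\le2b$. For $\xi^0:=(t,q,y,z)$, duality gives

$$w-\mu'\mathbf1\le g,\qquad f(a)-\mu'a=\kappa+ta,\qquad f(b)-\mu'b=\sigma.$$

Together with (7), this shows that the function

$$\Delta(\xi):=gx-\lambda(\kappa+ta)-(1-\lambda)\sigma$$

of the weights $\xi=(t,q,y,z)$ is positive at $\xi^0$.

*Step 4: An extreme ray.* Let $C$ be the cone of all $\xi\ge0$ that satisfy $\alpha_e\le\beta_e$ for the edges where this holds at $\xi^0$, and $\alpha_e\ge\beta_e$ for the other edges. The cone is polyhedral and pointed, it contains $\xi^0$, and $\Delta$ is linear on it. Thus $\Delta(\xi)>0$ for some $\xi$ spanning an extreme ray of $C$. For this $\xi$, the two inequalities (5) yield

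$$0<\Delta(\xi)\le(1-\lambda)(\kappa+tb-\sigma),\qquad 0<\Delta(\xi)\le\lambda(\sigma-\kappa-ta).$$

So $ta<\sigma-\kappa<tb$. In particular $t>0$, and we scale $\xi$ to $t=1$.

Delete all members of weight zero from $\mathcal K$, $S$, and $\mathcal L$. This preserves the three size conditions. Since $\xi$ is extreme, the remaining weights are the unique solution, for $t=1$, of those equations $\alpha_e=\beta_e$ that $\xi$ satisfies. Let $B$ index a maximal linearly independent subsystem. Then $(\mathcal K,S,\mathcal L,B)$ is a frame that fits $(a,b)$.

Finally, $\lambda=(b-x(E))/(b-a)$. Substituting this, we see that $(b-a)\Delta(\xi)$ is the left hand side of (6) minus its right hand side. Hence $x$ violates (6). □

If $G$ is bipartite, Step 3 needs no odd sets, and the system of the frame is totally unimodular. Then $y\equiv1$ on $S$, and only inequalities of the shape (3) remain, with $F$ the set of edges meeting $S$ and $r=|S|$. This is the case settled in [5]. For general graphs, the family $\mathcal K$ cannot be dropped.

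**Example.** Let $c=(a,b)$ with $2\le a\le b-2$. Let $G$ consist of a triangle on a node set $U$, one pendant edge at each node of $U$, and $b-3$ isolated edges. Its only matching of size $b$ is the perfect matching $M$. Let $u$ equal $\frac12$ on the triangle, $0$ on the pendant edges, and $(a-\frac32)/(b-3)$ on the isolated edges. Put $x:=\frac12(\chi^M+u)$.

On the component of $U$, the point $x$ is the average of the four maximal matchings, so $x$ satisfies (1). Moreover, $x(E)=(a+b)/2$. A frame with $\mathcal K=\emptyset$ has $g\le\mathbf1$, hence $gx\le(r+a)/2$, and its inequality holds at $x$. However, $x$ violates the valid inequality $(b-a)\,x(E(U))+x(E)\le b$.

### 2.3 The Size of the Description

The *support* of a frame consists of $S$ and the nodes in members of $\mathcal K$ or $\mathcal L$. If $U_1,\dots,U_j$ are disjoint odd sets properly contained in an odd set $U$, then $\rho(U)\ge1+\sum_i\rho(U_i)$. By induction, $|\mathcal L|\le\rho(\mathcal L)$ for every laminar family of odd sets. Also, $|U|\le3\rho(U)$. Therefore a frame that fits $(a,b)$ has $|B|\le a+3b$, and its support has at most $8b$ nodes.

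**Theorem 2.3.** *Let $(a,b)$ be a gap. Every frame inequality for this gap has a positive multiple whose left hand side coefficients are integers of absolute value at most $b\,2^{a+3b}$. For $G=K_n$, there are at most $2^{O(b\log b)}$ such inequalities up to permutations of the nodes, independently of $n$.*

*Proof.* Pass to the variables

$$\bar q_U:=1+\sum_{W\in\mathcal K:\,W\supseteq U}q_W\quad(U\in\mathcal K),\qquad \bar z_U:=\sum_{W\in\mathcal L:\,W\supseteq U}z_W\quad(U\in\mathcal L).$$

By laminarity, $\alpha_e$ is $1$ or a single $\bar q_U$, and $\beta_e$ is $y_u+y_v$ plus at most one $\bar z_U$. Thus each row of the augmented matrix of the frame's system has at most four nonzero entries, all $\pm1$. By Hadamard's inequality, its minors have absolute value at most $2^{|B|}$.

Let $D$ be the absolute value of the determinant of the system. By Cramer's rule, $Dq$, $Dy$, $Dz$, and hence $Dg$ and $Dr$ are integral. Moreover, $D\le2^{|B|}$ and $0\le Dg_e\le D\alpha_e\le2^{|B|}$. So $(b-a)Dg_e$ and $(r-a)D$ are integers in $[0,b\,2^{|B|}]$, and the first claim follows.

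The support and the ends of $B$ comprise at most $16b$ nodes, which we may take from a fixed set of at most $16b$ nodes. A laminar family with at most $b$ members is specified by naming, for each node and each member, the smallest member properly containing it, if there is one. This leaves $2^{O(b\log b)}$ choices for $\mathcal K$ and $\mathcal L$, and the same bound holds for $S$ and $B$. □

## 3 Facets

Throughout this section, $(a,b)$ is a gap of $c$ with $a\ge1$.

### 3.1 Facets Inherited from the Dominant

**Lemma 3.1.** *Let $Z\subseteq E$ with $\nu(Z)>a$. If $w(M)=w_0$ for all matchings $M\subseteq Z$ of size $a$, then $w_e=w_0/a$ for all $e\in Z$. In particular, $P^c(G)$ is full-dimensional.*

*Proof.* Let $N\subseteq Z$ be a matching of size $a+1$. All its subsets of size $a$ have weight $w_0$, so $w_e=w_0/a$ on $N$. Any other edge of $Z$ forms a matching with $a-1$ edges of $N$ and therefore has the same weight. For $Z=E$, we see that the matchings of size $a$ affinely span the hyperplane $x(E)=a$. A matching of size $b$ lies outside it. □

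Given lengths $\ell\in\mathbb R^E_+$, we call a matching *shortest* if it has size $b$ and minimum length among the matchings of this size.

**Theorem 3.2.** *Let $\ell\in\mathbb R^E_+$ and $Z:=\{e:\ell_e=0\}$. Suppose that $\nu(Z)>a$ and that the shortest matchings have length $\gamma>0$. Then*

$$\gamma\,x(E)-(b-a)\,\ell x\le a\gamma\tag{8}$$

*is valid for $P^c(G)$ and belongs to the gap. It defines a facet if and only if*

(∗) *every $\ell'\in\mathbb R^E$ that vanishes on $Z$ and is constant on the shortest matchings is a multiple of $\ell$.*

*Proof.* Let $\varphi(j)$ be the minimum length of a matching of size $j$. By Lemma 2.1, $\varphi$ is convex. Since $\varphi(a+1)=0$ and $\varphi(b)=\gamma$, for $j>b$ we have

$$\varphi(j)\ge\gamma\,\frac{j-a-1}{b-a-1}>\gamma\,\frac{j-a}{b-a}.$$

It follows that (8) is valid, and that the tight matchings are precisely the shortest ones and those of size $a$ in $Z$. A matching of size $a+1$ in $Z$ violates (8).

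By Lemma 3.1, an equation $wx=w_0$ holds for all tight matchings if and only if $\ell':=(w_0/a)\mathbf1-w$ vanishes on $Z$ and takes the value $w_0(b-a)/a$ on all shortest matchings. This is a linear bijection between those equations and the vectors $\ell'$ in (∗). As $P^c(G)$ is full-dimensional, (8) defines a facet exactly when this space has dimension one. □

Condition (∗) says that $\ell x\ge\gamma$ defines a facet of the dominant $P^{(b)}(G)+\mathbb R^E_+$.

### 3.2 Rank Induced Inequalities

A set $F\subseteq E$ is *closed* if $\nu(F\cup\{e\})>\nu(F)$ for all $e\notin F$. Unions of node disjoint odd cliques are closed. So the next theorem contains Theorem 3.2 of [10], and it shows that the facet criterion for matroids given there carries over to matchings.

**Theorem 3.3.** *Let $G=K_n$ and $F\subseteq E$ with $a<r=\nu(F)<b$. Suppose that $n>2b$ or $r=b-1$. Then (3) defines a facet of $P^c(K_n)$ if and only if $F$ is closed.*

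*Proof.* Put $\ell:=\chi^{E\setminus F}$. A maximum matching of $F$ misses a set $X$ of $n-2r\ge2(b-r)$ nodes, and $E(X)\cap F=\emptyset$. Adding any $b-r$ disjoint edges of $E(X)$ gives a shortest matching. Hence $\gamma=b-r$, and (8) becomes (3).

If $\nu(F\cup\{e\})=r$ for some $e\notin F$, then $e$ lies in no shortest matching, and $\ell'=\chi^{\{e\}}$ violates (∗).

Now let $F$ be closed, and let $\ell'$ vanish on $F$ and take the value $\gamma'$ on all shortest matchings. Given $e\notin F$, we can choose the maximum matching of $F$ so that $e\in E(X)$. If $r=b-1$, then $\ell'_e=\gamma'$. If $n>2b$, any two adjacent edges of $E(X)$ can be completed by the same $b-r-1$ edges of $E(X)$. Thus $\ell'$ is constant on $E(X)$. In both cases $\ell'_e=\gamma'/(b-r)$, and (∗) holds. □

**Corollary 3.4.** *Let $G=K_n$ and $c_1\ge1$. The system consisting of (1), (2), (4), and the inequalities (3) for unions of node disjoint odd cliques determines $P^c(K_n)$ if and only if $c$ has no gap.*

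*Proof.* If there is no gap, (1) and (2) suffice by Theorem 2.2. Otherwise take a gap $(a,b)$, and let $F$ be the set of edges meeting a fixed set of $b-1$ nodes. Then $F$ is closed of rank $b-1$, so (3) defines a facet. Since it belongs to the gap, it is not a multiple of an inequality in (1) or (2). In each of the remaining inequalities of the system, the edges with the largest coefficient form a union of node disjoint cliques. But $F$ is connected, spans $V$, and differs from $E$. □

### 3.3 Facets from Addition Chains

An *addition chain* (cf. Knuth [7]) is a sequence of integers $0=\theta_0<\theta_1=1<\theta_2<\dots<\theta_k$ such that for each $i\ge2$ there are indices $1\le i',i''<i$ with $\theta_i=\theta_{i'}+\theta_{i''}$. Every finite set of positive integers is contained in such a chain. We say that an inequality $wx\le w_0$ *contains the chain* if there are edges $e_0,\dots,e_k$ with a common end such that

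$$w_{e_0}>w_{e_1}\qquad\text{and}\qquad w_{e_0}-w_{e_j}=\theta_j\,(w_{e_0}-w_{e_1})\quad(j=0,\dots,k).\tag{9}$$

**Theorem 3.5.** *Let $\theta_0,\dots,\theta_k$ be an addition chain with $k\ge2$. There is a graph $H$ such that, for every graph $G\supseteq H$ with matching number at least $c_m$, some facet of $P^c(G)$ belongs to the gap $(a,b)$ and contains the chain, in each of the following cases:*

*(a) $b\ge3k$, and $H$ is required to have $2b$ nodes;*

*(b) $b\ge6k+2$, and $H$ is required to have $2b+1$ nodes and to become bipartite after deleting one edge.*

*Proof.* We use two gadgets. A *hub* $h$ of value $\eta\ge0$ at a *root* $\tau$ consists of two new nodes $h,h'$, the edge $hh'$ of length $0$, and the *stem* $h'\tau$ of length $\eta$.

Fix a further node $s$ and a number $\gamma>0$. Consider four hubs, not necessarily distinct, with values $\eta_1,\dots,\eta_4\le\gamma$ such that $\eta_1+\eta_2=\eta_3+\eta_4$ and $\eta_1\le\eta_3$. A *pentagon* on these hubs has four new nodes $u_1,\dots,u_4$. The node $u_i$ is joined to the node $h$ of the $i$th hub by a *link* of length $0$. In addition, there is a cycle with the edges

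$$su_1,\quad u_1u_2,\quad u_2u_3,\quad u_3u_4,\quad u_4s$$

of lengths $\gamma-\eta_2$, $0$, $\eta_3-\eta_1$, $0$, $\gamma-\eta_3$, respectively. The cycle without $u_i$ has a unique perfect matching $N_i$, namely

$$N_1=\{u_2u_3,u_4s\},\quad N_2=\{su_1,u_3u_4\},\quad N_3=\{u_1u_2,u_4s\},\quad N_4=\{su_1,u_2u_3\}.$$

Its length is $\gamma-\eta_i$. If a vector $\ell'$ vanishes on $u_1u_2$ and $u_3u_4$, then

$$\ell'(N_1)+\ell'(N_2)=\ell'(N_3)+\ell'(N_4),\tag{10}$$

and the four values $\ell'(N_i)$ determine $\ell'$ on the cycle.

*Construction for (a).* Let $\gamma:=\theta_k$. Take one root $\tau$ with hubs $h_0,\dots,h_k$ of values $\theta_0,\dots,\theta_k$. For $i=2,\dots,k$, add a pentagon on $(h_{i'},h_{i''},h_i,h_0)$. All pentagons share the node $s$. This gives $6k$ nodes, and we add $b-3k$ isolated edges of length $0$. The edges of length $0$ contain a matching that misses only $s$ and $\tau$, so $\nu(Z)\ge b-1>a$.

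A perfect matching contains exactly one stem. All other hubs use their edge $hh'$, and the hub of that stem uses a link, say to $u_i$. By parity, $s$ is matched into the pentagon of this link. Hence the matching uses $N_i$ there, and $u_1u_2,u_3u_4$ in all other pentagons. Conversely, each link gives such a *standard* matching, and its length is $\eta_i+(\gamma-\eta_i)=\gamma$.

To verify (∗), let $\ell'$ vanish on $Z$ and equal $\gamma'$ on all standard matchings. Denote by $\theta'_j$ its value on the stem of $h_j$. For a link from $u_i$ to $h_j$ we have $\ell'(N_i)=\gamma'-\theta'_j$. So (10) gives

$$\theta'_{i'}+\theta'_{i''}=\theta'_i+\theta'_0\qquad(i=2,\dots,k).$$

Since $\theta'_0=0$, induction yields $\theta'_j=d\,\theta_j$ with $d:=\theta'_1$. In the last pentagon, $N_3\subseteq Z$, whence $\gamma'=\theta'_k=d\gamma$. Thus $\ell'$ and $d\ell$ agree on all stems and on all sets $N_i$, and therefore $\ell'=d\ell$.

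*Construction for (b).* Let $\gamma:=2\theta_k$. For each sign $\varepsilon\in\{+,-\}$ take a root $\tau^\varepsilon$ with hubs $h^\varepsilon_j$ of values $\theta_k+\theta_j$, $j=0,\dots,k$. Add pentagons on

$$(h_0^+,h_1^-,h_1^+,h_0^-)\qquad\text{and on}\qquad(h^\varepsilon_{i'},h^{-\varepsilon}_{i''},h^\varepsilon_i,h^{-\varepsilon}_0)\quad(i=2,\dots,k,\ \varepsilon=\pm),$$

and add the edge $h_0^+h_0^-$ of length $0$. Next, replace $s$ by a path $s^+s^0s^-$ with edges of length $0$. A former edge $su$ is attached to $s^\varepsilon$ if $u$ is linked to a hub of sign $\varepsilon$. This gives $12k+5$ nodes, and we add $b-6k-2$ isolated edges of length $0$.

Give $h_j^\varepsilon$, $\tau^\varepsilon$, $s^\varepsilon$ the colour $\varepsilon$. Give the colour $-\varepsilon$ to the nodes $(h_j^\varepsilon)'$ and to the pentagon nodes linked to hubs of sign $\varepsilon$. Colour $s^0$ with $+$, and colour the isolated edges properly. Then $s^+s^0$ is the only monochromatic edge.

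The edges of length $0$ contain a matching that misses only $\tau^+,\tau^-,s^-$, so again $\nu(Z)\ge b-1$. A matching of size $b$ misses exactly one node. If it covers both roots, it contains two stems and has length at least $2\theta_k=\gamma$. If it misses a root, it contains only one stem and therefore avoids $h_0^+h_0^-$. As in (a), it is then the standard matching of a link, completed by an edge at $s^0$, and has length $\gamma$. Every link gives such a matching. One further shortest matching $M^*$ consists of the stems of $h_0^+$ and $h_0^-$, the edge $h_0^+h_0^-$, and edges of length $0$ covering all remaining nodes except $s^-$.

Let $\ell'$ vanish on $Z$ and equal $\gamma'$ on the shortest matchings. Denote by $\omega_j^\varepsilon$ its value on the stem of $h_j^\varepsilon$, and put $d_j^\varepsilon:=\omega_j^\varepsilon-\omega_0^\varepsilon$. By (10),

$$d_1^+=d_1^-=:d,\qquad d_i^\varepsilon=d_{i'}^\varepsilon+d_{i''}^{-\varepsilon}\quad(i\ge2),$$

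so $d_j^\varepsilon=d\,\theta_j$. In the two pentagons with $i=k$ we have $N_3\subseteq Z$. Hence $\omega_k^\varepsilon=\gamma'$ and $\omega_0^\varepsilon=\gamma'-d\theta_k$. The matching $M^*$ gives $\omega_0^++\omega_0^-=\gamma'$. It follows that $\gamma'=2d\theta_k=d\gamma$ and $\omega_j^\varepsilon=d(\theta_k+\theta_j)$. As before, $\ell'=d\ell$.

*Lifting.* In both cases $H$ has matching number $b$. Let $c'$ consist of the members of $c$ up to $b$. By Theorem 3.2, inequality (8) defines a facet of $P^{c'}(H)$ that belongs to the gap. The stems at one root satisfy (9).

Now let $G\supseteq H$. Setting the variables outside $H$ to zero in the facet inequalities of $P^c(G)$ yields a description of $P^{c'}(H)$. Since the latter polytope is full-dimensional, one of the restricted inequalities is a positive multiple of (8). The corresponding facet of $P^c(G)$ is as required. □

For $\theta_j=2^{j-1}$, $j\ge1$, part (b) shows that adding one edge to a bipartite graph can force coefficients that are exponential in the number of nodes. Construction (a) also gives a graph on $6k$ nodes whose perfect matching dominant has a facet with both $1$ and $2^{k-1}$ among its coefficients.

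### 3.4 Sharpness of the Bounds

**Theorem 3.6.** *Let $n\ge2c_m$, and let $(a,b)$ be a gap of $c$ with $a\ge1$ and $b\ge6$. Scale the facet inequalities of $P^c(K_n)$ that belong to this gap so that their left hand sides have coprime integer coefficients. Let $\Gamma$ be the largest absolute value of such a coefficient, and let $T$ be the number of these facets up to permutations of the nodes. Then*

$$2^{\lfloor b/3\rfloor-2}\le\Gamma\le b\,2^{a+3b},\qquad\text{and}\qquad T=2^{\Theta(b\log b)}\quad\text{as }b\to\infty,$$

*where the implied constants do not depend on $n$, $a$, or the other members of $c$.*

*Proof.* By Lemma 3.1 and Theorem 2.2, each facet inequality is a positive multiple of an inequality (1), (2), or (6). Among these, only the frame inequalities for $(a,b)$ can be violated by a matching of size strictly between $a$ and $b$. So the upper bounds follow from Theorem 2.3.

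Let $k:=\lfloor b/3\rfloor$. Apply Theorem 3.5(a) to the chain $0,1,2,4,\dots,2^{k-1}$. By (9), two coefficients of the resulting facet differ by at least $2^{k-1}$. Hence $\Gamma\ge2^{k-2}$.

The rule $\theta_i=\theta_{i-1}+\theta_{i''}$ with $1\le i''<i$ produces $(k-1)!$ different chains. Each of them is contained in some facet $wx\le w_0$ of the gap. In a frame inequality for $K_n$, the nodes outside the support are interchangeable. Therefore, as $v$ varies, there are at most $8b+1$ different sets $\{w_e:e\in\delta(v)\}$, each with at most $8b+1$ elements. By (9), a chain is determined by a subset of one of these sets. So a facet contains at most $(8b+1)2^{8b+1}$ chains, and permuting the nodes does not change which ones. Consequently,

$$T\ge\frac{(k-1)!}{(8b+1)\,2^{8b+1}}=2^{\Omega(b\log b)}.\qquad\square$$

## 4 Extensions

Theorem 2.2 provides the description sought in [10], and Theorem 3.5 explains why its coefficients come from linear systems rather than from a short list of values. By Theorem 2.3, a fixed cardinality sequence nevertheless needs only finitely many types of frame inequalities for all complete graphs together.

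Some questions remain open. Theorem 3.2 decides facetness only for inequalities of the form (8), and we have no combinatorial criterion for a general frame. The constants in the exponents of Theorem 3.6 are not determined. Finally, optimization over $P^c(G)$ is polynomial [10], and hence so is separation by the ellipsoid method. It would be desirable to find a violated frame inequality by a combinatorial algorithm.
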